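# Sharp Makespan Constants for Two-Row Generalized Sliding-Tile Puzzles with One or Two Escorts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized sliding-tile puzzle (GSTP), labeled tiles on a grid move synchronously by means of $k$ empty cells, called escorts, and no tile may follow another around a corner. The algorithms of Gozon and Yu for this puzzle are built on solving the $2\times m$ grid, which they do in $58m$ steps with one escort and $10m-13$ steps with two. We determine the optimal constants. For $k\in\{1,2\}$, the largest optimal makespan of a feasible $2\times m$ instance is $8m/k+O(m^{6/7})$, and a uniformly random feasible instance has optimal makespan $(6+o(1))m/k$ with high probability. The upper bounds are constructive. For $k=1$, this gives God's number of the $2\times m$ sliding puzzle in the multi-tile metric to leading order.

## 1 Introduction

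A player of the 15-puzzle can push a whole line of tiles toward the empty cell in one motion. The *generalized sliding-tile puzzle* (GSTP) of Gozon and Yu (2024a) counts this as one time step, and lets $k$ empty cells, or *escorts*, work in parallel on an $m_1\times m_2$ grid. It models dense warehouses and automated garages, where square loads can travel in a straight train but cannot follow each other around a corner.

Gozon and Yu determine the order of growth of the optimal makespan. Their algorithms reduce a general instance to row and column shuffles, each carried out inside a strip of width two. The $2\times m$ grid is thus the basic case, and its constants propagate to all their bounds for general grids. We ask how far these constants can be lowered, and answer this for both escort counts that they use on two rows. Our contributions are as follows.

- **Lower bounds.** For $k\in\{1,2\}$, some feasible $2\times m$ instances require $8m/k-17$ steps, and random ones require $(6-o(1))m/k$. For one escort, counting move sequences gives only $(4-o(1))m$.
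- **Worst case.** For $k\in\{1,2\}$, every feasible $2\times m$ instance has a solution with $8m/k+O(m^{6/7})$ steps, computable in polynomial time. The constants $58$ and $10$ can therefore be replaced by $8$ and $4$, and by nothing smaller.
- **Random instances.** For $k\in\{1,2\}$ and each fixed $\epsilon>0$, a polynomial-time algorithm solves a random $2\times m$ instance in $(6+\epsilon)m/k$ steps with high probability.

| Escorts | Previous upper bound | Worst-case optimum | Random optimum |
|---|---|---|---|
| $1$ | $58m$ | $8m+O(m^{6/7})$ | $(6+o(1))m$ |
| $2$ | $10m-13$ | $4m+O(m^{6/7})$ | $(3+o(1))m$ |

*Table 1: Makespan on the $2\times m$ grid.*

The lower bounds are short. Most of the work lies in attaining them, since almost no move may be wasted.

## 2 Related Work

When tiles move one at a time, finding shortest solutions of the $(N^2-1)$-puzzle is NP-hard (Ratner and Warmuth 1990). The worst case takes $\Theta(N^3)$ moves (Parberry 1995), and Zhong (2023) determined the leading constants in the worst and average cases. Those constants come from Manhattan distance, which does not determine ours.

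For GSTP, Gozon and Yu (2024a) prove NP-completeness and makespan bounds that match up to constant factors. Their sequel (2024b) treats colored tiles and higher dimensions. McManamon and Yu (2026) bound the makespan of synchronous motion on graphs, in a model that allows corner following. To our knowledge, the previous bounds in Table 1 have not been improved.

We borrow several ideas. Circulating tiles along the boundary of a strip is the "circular highway" of Gozon and Yu. Our lower bound adapts the classical relation between sorting by insertions and longest increasing subsequences. Batching identical local operations is in the spirit of the Rubik's cube algorithm of Demaine et al. (2011). The rectangle lemma of Section 5.6 and its proof are adapted from Chen, Pach, Szegedy, and Tardos (2009).

## 3 Preliminaries

### 3.1 The Generalized Sliding-Tile Puzzle

A *configuration* places $n=2m-k$ labeled tiles on distinct cells of the $2\times m$ grid. In one step, each tile stays or moves to an adjacent cell, subject to three rules:

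- No two tiles end in the same cell.
- No two tiles exchange cells.
- A tile may not enter a cell whose occupant leaves in a perpendicular direction.

Steps are reversible. An *instance* consists of a start configuration $\mathcal S$ and a goal configuration $\mathcal G$. Its optimal makespan $\mathrm{OPT}$ is the least number of steps leading from $\mathcal S$ to $\mathcal G$. In a *random instance*, $\mathcal G$ and the empty cells of $\mathcal S$ are arbitrary, and the labels of $\mathcal S$ are uniformly random subject to feasibility. "With high probability" (w.h.p.) means with probability tending to $1$ as $m\to\infty$. We assume throughout that $m$ is large.

A tile is a *crosser* if its start and goal rows differ, and a *stayer* otherwise. With $c$ crossers and $s$ stayers, put
$$W=c+2s.$$

### 3.2 Feasibility and Known Makespan Bounds

**Lemma 3.1** (Wilson 1974). *Let $m\ge3$. If $k=1$, two configurations with the same empty cell are reachable from each other exactly when they differ by an even permutation. If $k=2$, every instance is feasible.*

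A random labeling is thus feasible with probability at least $1/2$. We may therefore ignore the conditioning when proving that an event holds w.h.p.

**Lemma 3.2** (Gozon and Yu 2024a). *A feasible $2\times m$ instance can be solved in $58m$ steps if $k=1$, and in $10m-13$ steps if $k=2$. The solutions are computable in polynomial time.*

We use Lemma 3.2 only for lower-order terms.

### 3.3 Lists and Transfers

Let $k\in\{1,2\}$. Horizontal moves preserve the order within each row, so we record a configuration as two lists. *List 0* is the top row read from right to left, and *list 1* is the bottom row read from left to right. The words *position*, *precede*, and *follow* refer to these lists. The *rank* of a tile is its place among the tiles of its row, counted from the left.

Configurations with the same lists are $O(1)$ steps apart. Lists are *balanced* if their lengths differ by at most one. Any configuration can be balanced by a single step that depends only on its empty cells. For the upper bounds we may thus assume that $\mathcal S$ and $\mathcal G$ are balanced.

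An *$r$-transfer* acts on a list that is at least as long as the other. It removes the tile with $r$ predecessors and inserts it into the other list with $r$ successors.

**Lemma 3.3.** *From balanced lists, an $r$-transfer followed by an $r'$-transfer takes $O(1)$ steps. If $k=1$, each transfer takes two steps. If $k=2$ and $r+r'\le m-2$, the pair takes two steps.*

*Proof.* By half-turn symmetry, let the first transfer be downward. If $k=1$, one step brings the escort to the column of the tile, and a second step moves the tile.

Let $k=2$. If $r+r'\le m-2$, one step puts the top escort in column $r'+1$ and the bottom escort in column $m-r>r'+1$. A second step moves both tiles. Otherwise, perform the transfers separately, keeping the unused escort in column $1$ for the first and in column $m$ for the second. ∎

In such a pair, the downward transfer raises the rank of its tile by $k-1$, and the upward transfer preserves the rank of its tile. For $k=2$, the condition $r+r'\le m-2$ says that the ascending tile lies to the left of the tile that just descended.

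A pair of $0$-transfers is a *rotation*: it moves the first tile of each list to the end of the other. We also note that any top tile and any bottom tile can trade rows in $O(1)$ steps, while all other tiles keep their rows and their order.

## 4 Makespan Lower Bounds

**Theorem 4.1.** *Let $k\in\{1,2\}$. For every goal on the $2\times m$ grid, some feasible instance has $\mathrm{OPT}\ge 8m/k-17$. A random instance has $\mathrm{OPT}\ge(6-o(1))m/k$ w.h.p.*

Let $\lambda$ be the largest size of a set of stayers whose order within each row is the same in $\mathcal S$ and $\mathcal G$.

**Lemma 4.2.** *For every $k\ge1$, every $2\times m$ instance has $\mathrm{OPT}\ge 2(W-2\lambda)/k-1$.*

*Proof.* Take an optimal solution with the least number $V$ of vertical tile moves. A crosser makes at least one such move. A stayer makes none or at least two, and the stayers making none keep their order. Hence $V\ge W-2\lambda$.

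On two rows, the collision rules force the cell entered by a vertical move to be empty before the step. They also force the cell it leaves to be empty afterward. Consider two consecutive steps and the $k$ cells that are empty between them. Each vertical move of the first step leaves one of these cells, and each vertical move of the second step enters one.

If a cell serves both purposes, then one tile leaves it and returns at once. That tile could have stayed, contradicting the choice of $V$. So two consecutive steps contain at most $k$ vertical moves, and $V\le k(\mathrm{OPT}+1)/2$. ∎

*Proof of Theorem 4.1.* Reverse the order of the tiles in each goal row. If the resulting instance is infeasible, also swap two consecutive tiles of one row. Then $W=2n$ and $\lambda\le3$, and Lemma 4.2 gives the first claim.

In a random instance, hypergeometric concentration gives $s=(1+o(1))m$ w.h.p., so $W=(3+o(1))m$. The probability that a given row contains $j$ stayers in goal order is at most
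$$\binom mj^2\frac{(n-j)!}{n!}\le\binom mj\frac1{j!}\le\Big(\frac{e^2m}{j^2}\Big)^j.$$
Thus $\lambda=O(\sqrt m)$ w.h.p., and Lemma 4.2 gives the second claim. ∎

## 5 Matching Makespan Upper Bounds

Throughout this section, $k\in\{1,2\}$.

**Theorem 5.1.** *Every feasible $2\times m$ instance with $k\in\{1,2\}$ has a solution with $8m/k+O(m^{6/7})$ steps, computable in polynomial time.*

**Theorem 5.2.** *For $k\in\{1,2\}$ and every fixed $\epsilon>0$, a polynomial-time algorithm solves a random $2\times m$ instance in at most $(6+\epsilon)m/k$ steps w.h.p.*

Together with Theorem 4.1, these give Table 1.

### 5.1 Proof Outline

A transfer typically costs $2/k$ steps, so we aim to spend one transfer on each crosser and two on each stayer. After giving two subroutines for local corrections, we show that transfers simulate a pair of queues with no overhead. The simulation requires that every insertion pass an even number of tiles.

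A stayer can meet this parity condition at both of its insertions, because we may choose where it waits between them. A crosser that moves once has no such freedom, so we first modify the instance to correct the parities of the crossers. In the worst case this costs one extra transfer per crosser on average. For random instances it costs an arbitrarily small fraction of $m$.

Every construction below runs in polynomial time.

### 5.2 Subroutines for Local Corrections

Both subroutines start from balanced lists.

**Lemma 5.3.** *Let $w\ge\sqrt m$. Let $\sigma$ permute the positions within each list, moving at most $w$ positions, each by at most $w$. If $k=1$, assume that $\sigma$ is even. Then $\sigma$ can be realized in $O(w)$ steps.*

*Proof.* If $k=2$, treat one escort as a dummy tile at the end of a list. If $\sigma$ is odd, follow it by a swap of the dummy with its neighbor. This reduces the claim to $k=1$. By Lemma 3.2, we may also assume $m>4w$.

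*Decomposition.* Split the ranks into consecutive blocks $B_1,\dots,B_t$ with lengths between $w$ and $2w$, so that $t\le w$. Put $B_0=B_{t+1}=\emptyset$. *Window $i$* consists of the ranks $B_i\cup B_{i+1}$ in both rows.

Equally many tiles cross each block boundary in the two directions. For every odd $i$, swap in pairs the tiles that cross between $B_i$ and $B_{i+1}$. What remains of $\sigma$ preserves the windows of even index. So $\sigma$ is a product of permutations $\tau_i$ of the windows, applied in two layers, odd indices first.

For $i=0,\dots,t-1$ in turn, if $\tau_i$ is an odd permutation, multiply $\tau_i$ and $\tau_{i+1}$ by the same transposition in $B_{i+1}$. Place both copies between the layers, so that they cancel. Since $\sigma$ is even, all $\tau_i$ are now even. Each layer moves $O(w)$ positions, and it suffices to realize one layer.

Windows within $Cw$ of an end, for a large constant $C$, are handled directly by Lemmas 3.1 and 3.2. In every other window choose a top tile as its *anchor*, and mark the other tiles moved by $\tau_i$.

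*Gathering.* A transfer at the right end changes which row is longer and affects no other rank. So two transfers suffice to move a chosen tile to the other row at the same rank. Move all marked top tiles down in this way.

The *offset* of a marked bottom tile is its rank minus the rank of its anchor. All offsets are $O(w)$ in absolute value. Moving the leftmost tile of the appropriate row raises or lowers all offsets by $2$. Make all offsets nonnegative, and then repeat the following while marked bottom tiles remain.

- If some offset is negative, raise all offsets by $2$.
- Otherwise, if some offset is $0$ or $1$, move that tile up. It lands next to its anchor, and every other offset changes by at most $2$.
- Otherwise, lower all offsets by $2$.

There is at most one raise per marked tile. The largest offset thus gains $O(w)$ in total, so there are $O(w)$ lowerings. Altogether we use $O(w)$ transfers, with a constant independent of $C$. For large $C$, no anchor or marked tile ever reaches an end.

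Each anchor and its marked tiles are now consecutive in the top row. Permute these tiles according to $\tau_i$, at a cost proportional to their number by Lemmas 3.1 and 3.2. Then run the gathering backward. ∎

A *jump* of length $\delta$ removes a tile and reinserts it $\delta$ positions away in the same list.

**Lemma 5.4.** *Let $\delta\ge1$ and $\delta\equiv k-1\pmod 2$. Take $j$ tiles of one list that are more than $\delta$ positions from each other and from both ends. They can all be made to jump by $\delta$ in a common direction in $4j/k+O(\delta)$ steps.*

*Proof.* Reflecting the grid, assume that the tiles lie in the top row and jump left. If the top row is the shorter one, temporarily move the rightmost bottom tile up. Let the tiles be $x_1,\dots,x_j$, with ranks $y_1<\dots<y_j$. Let $z_t$ be the top tile of rank $y_t-\delta$, and put $h=(\delta+k-1)/2$.

For $t=1,\dots,j+h$, perform this pair of transfers:

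1. Move $x_t$ down, or the rightmost top tile if $t>j$.
2. Move $x_{t-h}$ up, or the leftmost bottom tile if $t\le h$.

We show by induction over the transfers that each $x_t$ returns immediately to the left of $z_t$.

Before pair $t$, there have been $t-1$ removals and $t-1$ insertions to the left of $x_t$. So $x_t$ lands in the bottom row at rank $y_t+k-1$, to the right of the earlier $x_i$ still there. While it waits, $h$ tiles to its left ascend and none arrive to its left. It therefore returns at rank $y_t+k-1-h$.

By then, $z_t$ has lost $t-1$ tiles on its left and gained $t+h-1$. Its rank is $y_t-\delta+h=y_t+k-1-h$, as required.

In each pair, the ascending tile lies to the left of the tile that just descended, so the pair costs $4/k$ steps. Undoing $h$ rotations and the temporary move restores the ends. ∎

### 5.3 Simulating Two Queues

In this subsection, lists may have arbitrary lengths. A *push* of *depth* $d$ removes the first tile of either list and inserts it into the other list with $d$ successors. It is *legal* if $d$ is even and each of these successors has been pushed before.

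**Lemma 5.5.** *Suppose $V$ legal pushes lead from one pair of balanced lists to another. Then so do $V$ transfers, whose parameters are the halves of the depths, in some order.*

*Proof.* *A partial order on pushes.* A *stay* is a maximal period that a tile spends in one list during the given sequence. Order the stays of each list by the time at which they end, and put the final stays last, in their final order. Tiles leave only from the front, so simultaneous stays are ordered as in the list.

A push $a$ has a source stay and a target stay. Write $a_0$ and $a_1$ for the ones in lists $0$ and $1$. Define $a\preceq b$ if $a_0\le b_0$ and $a_1\le b_1$. The successive pushes of one tile form a chain.

The given time order extends $\preceq$. Indeed, if $a\preceq b$, then one stay of $a$ ends no later than the source stay of $b$.

A down-closed set $I$ of pushes defines two lists, by placing each tile in the stay it reaches after its pushes in $I$. Call a push *ready* if it is minimal outside $I$. For a ready push $a$, let $p(a)$ count the tiles preceding its source stay, and let $q(a)$ count the tiles following its target stay. We claim that
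$$p(a)+q(a)=\text{the depth of }a.\tag{1}$$

This holds when $I$ consists of the pushes given before $a$. Every $I$ for which $a$ is ready arises from $\{b:b\prec a\}$ by adding pushes incomparable with $a$, one at a time. Such a push precedes $a$ in one list and follows it in the other. Its tile is therefore counted in $p(a)+q(a)$ both before and after the push, or at neither time. This proves (1).

*The invariant.* Let $\ell(a)$ be the current length of the target list of $a$. Let $e(a)$ count the tiles in both lists that precede the respective stay of $a$. Then $e(a)-\ell(a)=p(a)-q(a)$, which is even by (1). We grow $I$ from $\emptyset$, one transfer at a time, maintaining
$$e(a)\ge\ell(a)\quad\text{for every ready }a.\tag{2}$$
By legality, every target stay follows all initial stays of its list. So (2) holds at the start.

*Finding a transfer.* Suppose some push remains. Let $X$ be a longest list, and let $L$ be the length of the other list.

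The first tile of $X$ has a remaining push. Otherwise all tiles of $X$ are in final stays, and since the final lists are balanced, they fill all final stays of $X$. A ready push $a$ then leads from the other list to a nonfinal stay of $X$. It has $e(a)\le L-1$, contradicting (2).

Let $b$ be the next push of the first tile of $X$, and take a ready $a\preceq b$. No tile of $X$ is counted by $e(a)$. Hence $L\ge e(a)\ge\ell(a)\ge L$. So the target list of $a$ is a shortest list and $p(a)=q(a)$. By (1), $a$ is a transfer whose parameter is half its depth.

Among the ready pushes that have $e=L$ and the same source list as $a$, execute the one with the last source stay. Call it $a$ again.

*Preserving the invariant.* Transfers keep the two lengths within two of each other, so both are now at most $L+1$. Consider a push $b$ that is now ready.

- If $b$ is newly ready, then $a\prec b$. Every tile counted by $e(a)$ is counted by $e(b)$. So $e(b)\ge L\ge\ell(b)-1$, and parity gives (2).
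- If $b$ was ready and has the opposite direction to $a$, then $\ell(b)$ fell by one and $e(b)$ fell by at most one.
- If $b$ was ready and has the same direction, then $\ell(b)$ rose from $L$ to $L+1$. If $e(b)$ was at least $L+2$, then (2) persists. Otherwise $e(b)$ was $L$, so the source of $b$ precedes that of $a$. The two pushes are incomparable, so the target of $b$ follows that of $a$. Hence $e(b)$ rose to $L+1$.

Thus (2) is preserved until all pushes have been executed. ∎

### 5.4 Upper Bounds from Even Sets of Crossers

Let $A$ be a set of crossers. The *depth* of $x\in A$ is the number of tiles of $A$ that precede $x$ in its start list and follow $x$ in its goal list. Call $A$ *even* if all these depths are even.

**Lemma 5.6.** *Consider a feasible balanced instance. Let $A$ be an even set of crossers that avoids the first $100\sqrt m$ positions of both start lists and the last $100\sqrt m$ positions of both goal lists. Put $u=c-|A|$. Then the instance can be solved in $2W/k+O(u+\sqrt m)$ steps.*

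*Proof.* *Preparation.* Let $g=\lceil4\sqrt m\rceil$, and call the last $5g+1$ tiles of each goal list *tail tiles*. Make every tail tile a stayer by trading rows, where necessary, with a tile that is neither a tail tile nor in $A$.

This takes at most $10g+2$ trades. Each start list begins with $15g$ tiles outside $A$, so partners exist, and afterward each list still begins with $4g+1$ tiles outside $A$. The set $A$ remains even, while $W$ and $u$ change by $O(g)$. Take the result as the new start.

The first $4g+1$ tiles of each start list are its *markers*. Choose $g$ tail tiles of each list that are not markers as its *switches*. A stayer that is neither a marker nor a tail tile is *regular*.

*Layout.* We now construct a sequence of legal pushes. The markers of a list are pushed first, with depth $0$. After its unpushed tiles, the receiving list then has the form
$$C_1\ \mu_1\ C_2\ \mu_2\ \cdots\ C_{4g}\ \mu_{4g}\ D\ P.$$
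Here the $\mu_j$ are the markers. The *compartments* $C_j$ and the part $P$ start empty, and $D$ starts with the single marker $\mu_{4g+1}$. We use three kinds of insertion.

- To push a tile *beside* another is to insert it immediately before or after that tile, whichever gives even depth.
- To *dump* a tile is to push it into $D$, beside $\mu_{4g+1}$.
- To *park* a tile is to insert it into $P$ in goal order. A switch, however, is parked by appending it to $P$.

*Round 1.* Push every tile once, in start order. Tiles of $A$ are parked, which is legal because $A$ is even. Regular tiles and some switches go to compartments, as specified below. All other nonmarkers are dumped.

*Round 2.* In both lists, push everything that precedes $D$. Markers are dumped. Regular tiles are parked, with at most one exception per compartment, which is dumped. Switches are parked or dumped as specified below.

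*Choosing the compartments.* Fix one start list. We assign its tiles to compartments in advance, in increasing order of the compartment index. At any stage, let $\alpha(x)$ count the unassigned nonmarkers that precede $x$ in the start list. If we next assign an ordered set $X$ to $C_j$, the push of $x\in X$ in Round 1 has depth
$$(4g+2-j)+\alpha(x)-\#\{y\in X: y\text{ precedes }x\text{ both in }X\text{ and in the start list}\}.\tag{3}$$
For $i=1,2,\dots$, while unassigned regular tiles remain, do the following.

1. Assign the $i$th switch to $C_{4i-3}$ or $C_{4i-2}$, whichever makes (3) even.
2. Let $R$ regular tiles be unassigned. For each such $x$, let $\beta(x)$ count the tiles that follow $x$ in its goal list and either belong to $A$ or are regular tiles already assigned and due to be parked. At least $R/4$ of the $R$ tiles share the value of $(\alpha,\beta)$ modulo $2$.
3. Any $N$ distinct numbers in sequence contain a monotone subsequence of length at least $\sqrt N$ (Erdős and Szekeres 1935). So among these tiles there is a set $X$ of size at least $\sqrt R/2$ on which the start and goal orders agree or are opposite.
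4. If the orders are opposite, arrange $X$ in goal order. If they agree, index $X$ in that order as $x_{-t},x_{-t+1},\dots$, with $t=\lfloor|X|/2\rfloor$. Arrange it as
$$x_0,\ x_{-1},\ x_1,\ x_{-2},\ x_2,\ \dots,$$
and let $x_0$ be the exception that is dumped in Round 2.
5. Assign $X$ to $C_j$, where $j\in\{4i-1,4i\}$ has the parity of $\alpha$ on $X$. In Round 2, park or dump the $i$th switch so that the number of parked switches has the parity of $\beta$ on $X$.

We check that all pushes of $X$ are legal. If the orders are opposite, the last term of (3) is zero. If they agree, it is $0$ for $x_0$ and $x_{-v}$, and $2v$ for $x_v$, where $v\ge1$. So (3) is even.

When $x\in X$ is parked in Round 2, its depth is the sum of three terms: $\beta(x)$, the number of parked switches, and the number of parked tiles of $X$ that follow $x$ in the goal. The first two have equal parity. If the orders are opposite, the third is zero. If they agree, it is $0$ for $x_v$ and $2(v-1)$ for $x_{-v}$. So this depth is even too.

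Each iteration lowers $\sqrt R$ by at least $1/4$, so $g$ iterations suffice.

*Round 3.* Call a parked tile *settled* unless it is a switch. All but $O(u+g)$ tiles are settled. We may assume that each list has at least two settled tiles, since otherwise Lemma 3.2 gives the claimed bound.

Let $z$ be the first settled tile of list 0. The *anchor* of a tile in $D$ is a settled tile other than $z$ that is nearest to it in its goal list. Perform these pushes:

1. Dump the part $D$ of list 0 into list 1.
2. Push the part $D$ of list 1. Tiles whose goal is in list 0 go beside their anchors, and the others go beside $z$.
3. List 0 now begins with $z$ and those other tiles, in some order. Push them, sending $z$ to the end of list 1 and the others beside their anchors.
4. Push the first tile of list 1 to the end of list 0.

The lists now have their goal lengths. Realize all three rounds by Lemma 5.5, and undo one rotation. This returns $z$ to the front of list 0, and every tile is in its goal list.

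A settled tile that is neither $z$ nor an anchor now has the same set of predecessors as in the goal. The other $O(u+g)$ tiles need only be permuted within the stretches between such tiles. If $k=1$, this permutation is even by feasibility. Lemma 5.3 finishes the solution in $O(u+g)$ steps.

*Cost.* The three rounds have $n+s+O(u+g)=W+O(u+g)$ pushes. For $k=1$, each costs two steps.

For $k=2$, the start and goal lists have length $m-1$. So all pushes of Round 1 and all parking pushes have depth at most $m-2$. Hence all but $O(u+g)$ of the pairs of transfers satisfy $r+r'\le m-2$, and Lemma 3.3 gives the bound. ∎

Taking $A=\emptyset$ covers row shuffles, which include the hard instances of Theorem 4.1.

**Corollary 5.7.** *A feasible balanced $2\times m$ instance with $k\in\{1,2\}$ in which no tile changes rows can be solved in $8m/k+O(\sqrt m)$ steps.*

### 5.5 Worst-Case Instances

*Proof of Theorem 5.1.* We permute the start and goal lists until almost all crossers form an even set. Changes to the start are executed first. Changes to the goal are executed last, in reverse. They affect neither $c$ nor $s$.

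The two directions of crossing involve different start lists and different goal lists. We treat them separately, as follows.

Let $K=\lceil m^{1/7}\rceil$ and $B=K^2$. Cut the goal list into *blocks* of $B$ consecutive positions. Initially all crossers of the given direction are *candidates*, and we will discard $O(m/K)$ of them. Depths refer to the set of candidates. First discard the candidates within $m/K$ positions of an end of their start or goal list.

*Step 1: seeds.* If a block has fewer than $K$ candidates, discard them and ignore the block. In every other block, take the first $K$ candidates in start order. Some four of them lie within $O(m/K)$ start positions of each other. Call these four the *seeds* of the block, and discard the other $K-4$.

Give each block four consecutive start positions that precede its seeds, hold no seed of any block, and are given to no other block. A greedy choice finds them within $O(m/B)$ positions of the block's first seed. Swap the seeds into these positions, and discard the displaced tiles. This permutation is even. The seeds of a block are now consecutive in the start list and precede its other candidates.

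In the goal list, swap the seeds of each block into positions $1,3,B-2,B$ of the block, in their start order. Discard the tiles in positions $2$ and $B-1$, which we call *separators*. Swap the two separators if this is needed to make the permutation even.

By Lemma 5.3, Step 1 costs $O(m/K)$ steps.

*Step 2: depths of seeds.* To each nonseed candidate $x$, associate a vector over $\mathbb F_2$ indexed by the blocks. Its entry for a block is $1$ if $x$ precedes the block's seeds in the start list and lies in a later block of the goal list.

The sum of all these vectors lies in their span, so it equals the sum of at most $m/B$ of them. Discard the corresponding candidates. The remaining nonseeds now contribute an even number to the depth of every seed. The seeds of another block contribute $0$ or $4$, and those of the same block contribute $0$. So all seeds have even depth.

*Step 3: the other depths.* In each block, list the nonseed candidates in start order as $x_1,x_2,\dots$. For $i=1,2,\dots$, we make one jump of $x_{2i-1}$ within the block, so that both $x_{2i-1}$ and $x_{2i}$, if it exists, get even depth. This jump does not change the depths of seeds, of earlier $x_j$, or of candidates in other blocks.

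We maintain two properties, both true initially:

- Each separator is immediately flanked by two candidates, each a seed or a tile that has already jumped.
- All unprocessed nonseed candidates lie between these two triples.

Remove $x_{2i-1}$, and consider the four gaps before, within, and after one triple. Both flanking tiles precede $x_{2i-1}$ in the start list, and the separator is not a candidate. From one gap to the next, the parity of the depth of $x_{2i-1}$ therefore changes by $1,0,1$. The parity of the jump length changes by $1,1,1$.

So the four gaps realize all four combinations of parities. One of them gives even depth and a length congruent to $k-1$ modulo $2$. A jump of length zero requires no action.

Either triple can be used. With the later triple, $x_{2i-1}$ counts toward the depth of $x_{2i}$, and with the earlier triple it does not. Choose the one that makes this depth even. Both properties persist.

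*Cost.* Over both directions there are at most $c/2+O(m/B)$ jumps. For each $i$ in turn, group the $i$th jumps of all blocks by length and direction, and apply Lemma 5.4 to each group. There are $O(B^2)$ groups, so Step 3 costs $2c/k+O(m/B+B^3)$ steps.

The remaining candidates satisfy Lemma 5.6 with $u=O(m/K)$. The total number of steps is
$$\frac{2c}{k}+\frac{2(c+2s)}{k}+O\Big(\frac mK+K^6\Big)=\frac{4n}{k}+O(m^{6/7}).$$
Since $n<2m$, the theorem follows. ∎

### 5.6 Random Instances

In a random instance, a few well-placed tiles can correct many parities at once. Given a planar point set, call a subset *rectangular* if it consists of all points in some axis-parallel rectangle. The next lemma follows the method of Chen et al. (2009).

**Lemma 5.8.** *Fix $0<\eta<1$, and let $\pi$ be a uniformly random permutation of $\{1,\dots,N\}$. With probability tending to $1$ as $N\to\infty$, every subset of the points $(i,\pi(i))$ can be partitioned greedily into at most $2\eta N$ rectangular sets.*

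*Proof.* Put $t=\lceil1/\eta\rceil$ and $M=\lceil2t/\eta\rceil$. It suffices to show that every set $E$ of at least $\eta N$ points contains a rectangular set of size $t$. We then remove such sets while possible, and finish with singletons.

Fix the indices of $E$. Generate $\pi$ from independent uniform heights in $[0,1]$, and reveal their binary digits in rounds. After $j\le\frac12\log_2N$ rounds, the points are divided among at most $\sqrt N$ horizontal strips. Cut each strip, from left to right, into runs of $M$ points. At most $M\sqrt N$ points are left over.

Runs with fewer than $t$ points of $E$ contain at most $tN/M\le\eta N/2$ points of $E$ in total. So for large $N$, at least $\eta N/(3M)$ runs contain $t$ points of $E$.

In each such run, with probability $2^{-M}$ the next digit is $0$ for the first $t$ points of $E$ and $1$ for all other points. Those $t$ points then form a rectangular set. Given the earlier rounds, these events are independent.

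The probability of failing in every round is thus $\exp(-\Omega(N\log N))$. A union bound over the $2^N$ index sets completes the proof. ∎

*Proof of Theorem 5.2.* Fix a large integer $K$, and then a sufficiently small $\eta=\eta(K)>0$. Again treat each direction of crossing separately. Represent a crosser by the point (start position, goal position). Its depth in a set is the number of points of the set above and to its left.

Call a position *free* if it is a multiple of $K$. The *core* consists of the crossers whose coordinates both lie in $[m/K,\,m-m/K]$ and are not free. It omits $O(m/K)$ crossers. The *pool* consists of the crossers with two free coordinates.

By hypergeometric concentration, w.h.p. the core has $\Theta(m)$ points, and every square of side $m/K$ in $[0,m]^2$ contains $\Omega(m/K^4)$ pool points. Given the start positions and goal positions used by the core, the matching between them is uniformly random.

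*Adding points.* By Lemma 5.8, the core points of odd depth in the core split into $O(\eta m)$ rectangular sets. Add the four corners of a rectangle tightly enclosing each set, perturbed so that all added coordinates are distinct nonintegers. These four corners contribute an odd number to the depth of a core point exactly when the point lies in the rectangle. So all core points now have even depth.

For each corner of odd depth, add two *guards*, with abscissas immediately to its left and right. Place all guards just above all core points and corners, with heights increasing from left to right. Every guard then has depth $0$. A pair of guards contributes $1$ to its own corner, and $0$ or $2$ to every other corner or core point. We have obtained an even point set by adding $j=O(\eta m)$ points.

*Realizing the points.* Since $\eta$ is small, we can give each added point a distinct pool tile, its *helper*, within $m/K$ in both coordinates. We rearrange the start list so that the core and the helpers appear in the order of their points' abscissas.

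Take the added points in this order. Give each one the first free position after its abscissa that is not yet given and does not initially hold a helper. Swap its helper into that position.

Consider the union of the intervals from the added abscissas to the positions given. It contains at most $2j$ free positions, and each of its components ends in one. So it contains at most $2Kj$ positions. Permute each component to put its core tiles and helpers in the required order. If the overall permutation is odd, also swap the first two tiles of the list.

For small $\eta$, this moves at most $m/K$ positions, each by $O(m/K)$. By Lemma 5.3 it costs $O(m/K)$ steps. Rearrange the goal list in the same way, using the ordinates, and execute that change last, in reverse.

The cores and helpers of both directions now satisfy Lemma 5.6 with $u=O(m/K)$. Since $W=(3+o(1))m$ w.h.p., the makespan is $(6+o(1))m/k+O(m/K)$, with an absolute implied constant. Choosing $K$ large in terms of $\epsilon$ proves the theorem. ∎

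## 6 Conclusion and Discussion

On the $2\times m$ grid with $k\in\{1,2\}$ escorts, the optimal makespan is $(8+o(1))m/k$ in the worst case and $(6+o(1))m/k$ for random instances. In both cases, the forced vertical moves account for the whole leading term. In particular, no worst-case bound $(C+o(1))m_1m_2$ with $C<4/k$ can hold uniformly over all grid shapes as the area grows. This does not exclude smaller constants when both sides grow.

We leave three questions open:

1. What are the constants for $k\ge3$? Lemma 4.2 still applies, but escorts sharing a row obstruct one another.
2. What are the constants for a fixed number of rows greater than two, where one escort can move several tiles vertically in a step?
3. Can the error term $O(m^{6/7})$ be reduced to $O(1)$?
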